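# Spectrum Assignment by Cost Sharing in Graphical N-Coalition Noncooperative Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how the division of each coalition's cost among its agents affects the Nash equilibrium seeking strategy of Ye, Hu, Lewis and Xie [1]. The game, graphs, gains and update law are held fixed. Two features of the linearized strategy are independent of the division: the Laplacian modes invisible to the actions, and the determinant, which is given by a spanning-tree formula. For a generic game these are the only restrictions, and every spectrum consistent with them is produced by some division. This gives the optimal local convergence rate in closed form. Without genericity or monotonicity, a regular Nash equilibrium can be made exponentially attracting from any prescribed bounded set if and only if its Jacobian determinant is positive. An example shows that the residual error allowed in [1] can occur at every gain, and that redividing the costs removes it.

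## I. INTRODUCTION

In an $N$-coalition game [1], [2], each player is a group of agents who minimize the sum of their local costs. The equilibria depend only on these sums. A distributed strategy, however, works with the summands. If one agent takes over a cost term from a teammate, the game is unchanged, but the gradient of that term enters the communication network at a different node. The interference graphs of [1] specify which such moves are possible. This paper asks how much of the strategy's behavior is decided by this bookkeeping.

The literature on coalition games treats the local costs as given. For strictly monotone games and small gains, [1] proves convergence to a neighborhood of the equilibrium. Later methods converge exactly under strong monotonicity with small step sizes [3], [4]. Under strict monotonicity, exact convergence was obtained in [5] on compact action sets, by switching to a discontinuous consensus protocol. For finite games without monotonicity, Toonsi and Shamma [6] stabilize mixed equilibria locally by designing additional dynamics for the players. Obstructions for internally stable dynamics appear in [6], [7]. Payments between players have been used to change the set of equilibria [8], and perturbations of local costs that sum to zero have been used for privacy [9]. Here the equilibria stay the same, and no state, link or gain is added.

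The question leads to a structured static output feedback problem. Known generic pole placement theorems [10]–[12] do not settle it, since the plant is built from fixed Laplacians and its determinant cannot be moved. We use Wang's idea of linearizing at a dependent compensator [10], [11]. The main task is to construct a nondegenerate one for every coalition structure and every graph.

The contributions are the following.

1. For generic games, the spectra obtainable by cost sharing are characterized completely, together with the best convergence rate.
2. For every regular Nash equilibrium, a necessary and sufficient condition is given for stabilization by cost sharing. Convergence is exact, exponential and semi-global at arbitrary fixed gains. The proof uses a factorization into positive stable matrices with a prescribed zero pattern.

## II. PROBLEM FORMULATION

Agents $1,\dots,n$ are partitioned into coalitions $\mathcal V_1,\dots,\mathcal V_N$. Agent $k$ controls $x_k\in\mathbb R$, and coalition $i$ has cost $f_i(x)$. The pseudo-gradient is $\mathcal P_k=\partial f_i/\partial x_k$ for $k\in\mathcal V_i$. Let $x^*$ be a Nash equilibrium and let $J$ be the Jacobian of $\mathcal P$ at $x^*$. The equilibrium is *regular* if $\det J\ne0$.

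Each coalition has an interference graph and a weighted communication graph. Let $S_k$ consist of $k$ and its interference neighbors, and put $n_k=|S_k|$. The communication graph induces a graph $\mathcal G_k$ on $S_k$, with Laplacian $L_k$. We write $e_k$ for the coordinate vector of agent $k$.

**Assumption 1.** $N\ge2$, every coalition has at least two agents, and the interference graphs and all $\mathcal G_k$ are undirected and connected.

This is the main case treated in [1].

**Definition 1.** A *split* is a family of $\mathcal C^2$ functions $\varphi_1,\dots,\varphi_n$ with $\sum_{k\in\mathcal V_i}\varphi_k=f_i$, in which $\varphi_k$ does not depend on the actions of teammates outside $S_k$.

**Assumption 2.** A split is given. Any split that differs from it by polynomials of degree at most two is called a *quadratic resplit*.

For a split, put $F_k=(\partial\varphi_j/\partial x_k)_{j\in S_k}$, so that $\mathbf 1^TF_k=\mathcal P_k$. The strategy of [1], with gains $d_k>0$, is

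$$\dot x_k=-d_ke_k^T\big(W_k+F_k(x)\big),\qquad \dot W_k=-L_k\big(W_k+F_k(x)\big),\qquad W_k(0)=0.\tag{1}$$

Its state space is the invariant subspace on which every $\mathbf 1^TW_k$ vanishes. Its *rest point* at $x^*$ has $W_k=-F_k(x^*)$. Let $\chi(s)$ be the characteristic polynomial of the linearization there. The problem is to find which polynomials $\chi$, and which stability properties, the splits of a fixed game can produce.

## III. COST SHARING ON INTERFERENCE GRAPHS

### A. Design of the transfers

Call a pair $(k,j)$ *free* if $k=j$ or if the two agents belong to different coalitions. A matrix is free if its entries vanish at all other pairs.

Let $\psi$ depend only on $x_k$ and the actions of other coalitions, and let $b\in\mathbb R^{S_k}$ satisfy $\mathbf 1^Tb=0$. The transfer

$$\varphi_j\mapsto\varphi_j+b_j\psi,\qquad j\in S_k,\tag{2}$$

produces another split. It adds $b\,\partial\psi/\partial x_k$ to $F_k$ and changes no other $F_j$.

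A useful family is indexed by a free matrix $K$, a point $c\in\mathbb R^n$ and $\varepsilon>0$. For every $k$, apply (2) with

$$b=L_ke_k,\qquad \psi=\frac{x_k-c_k}{\varepsilon d_k}\Big[\tfrac12K_{kk}(x_k-c_k)+\sum_{j\ne k}K_{kj}(x_j-c_j)\Big].\tag{3}$$

These transfers run along existing communication links and vanish at $x=c$.

### B. Convergence analysis

Let $\mu_k(s)=\prod(s+\lambda)$, where $\lambda$ ranges over the distinct eigenvalues of $L_k$ whose eigenspaces are not orthogonal to $e_k$. Zero is among them, and $\nu_k=\deg\mu_k\ge2$. Define

$$\nu=\sum_k\nu_k,\qquad h(s)=\prod_k\frac{\det(sI+L_k)}{\mu_k(s)}.$$

Let $\tau_k$ be the number of spanning trees of $\mathcal G_k$, each counted with the product of its edge weights.

**Lemma 1.** For every split, $\chi=hp$, where $p$ is a real monic polynomial of degree $\nu$ satisfying

$$h(0)\,p(0)=\det J\,\prod_{k=1}^nd_k\tau_k.\tag{4}$$

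*Proof:* Given in Section VI-B.

*Case I (generic games).* The Jacobians compatible with the interference graphs lie in a linear space $\mathcal J$. It consists of the matrices whose coalition blocks on the diagonal are symmetric, with $J_{kj}=0$ for teammates such that $S_k\cap S_j=\emptyset$. The main result is the converse of Lemma 1 for almost every $J\in\mathcal J$.

**Theorem 1.** Fix any graphs satisfying Assumption 1 and any positive gains. There is a nonzero polynomial $\Theta$ on $\mathcal J$ with the following property. If $\Theta(J)\ne0$, then for every real monic polynomial $p$ of degree $\nu$ satisfying (4), some quadratic resplit has $\chi=hp$.

*Proof:* Given in Section VI-C.

Define the *rate* of a split as $-\max\{\operatorname{Re}s:\chi(s)=0\}$. Let $\lambda_h$ be the smallest modulus of a root of $h$, with $\lambda_h=\infty$ if $h=1$.

**Corollary 1.** If $\Theta(J)\neq0$ and $\det J>0$, the largest rate of any split is

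$$\min\{\lambda_h,\rho\},\qquad \rho=\Big(\frac{\det J}{h(0)}\prod_kd_k\tau_k\Big)^{1/\nu}.$$

*Proof:* By (4), $p$ has a root of modulus at most $\rho$. Theorem 1 allows $p=(s+\rho)^\nu$. ∎

**Remark 1.** Multiply all gains by a small $\delta$, as in [1]. For a fixed split, all but $n$ roots of $\chi$ have nonzero limits as $\delta\to0$, so (4) limits its rate to $O(\delta)$. Scaling the gains is equivalent to scaling the costs, so Corollary 1 remains valid for all but finitely many $\delta$. The best rate therefore has order $\delta^{n/\nu}$. When $h=1$, the exponent is $1/(1+\bar D)$, where $\bar D$ is the average interference degree. Thus the sparsity that saves memory in [1] also limits the attainable speed.

*Case II (all regular equilibria).* Genericity cannot be dropped from Theorem 1 (Example 1), but stabilization does not need it. A matrix is *positive stable* if its eigenvalues have positive real parts. It *fits* a graph if its off-diagonal entries vanish outside the edges.

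**Lemma 2.** Let $B$ be a real $n\times n$ matrix with $\det B>0$. Let a graph on $\{1,\dots,n\}$ have an edge $T$ such that every other vertex has a neighbor in $T$, and suppose that the $2\times2$ block $B_{TT}$ is not a multiple of the identity. Then there is a matrix $C$ fitting the graph such that $C$ and $CB$ are positive stable.

*Proof:* Given in Section VI-D.

For the complete graph, Lemma 2 follows from Sourour's factorization theorem [13]. Our proof adapts his induction and combines it with separation of scales as in Fisher and Fuller [14].

Put $\Lambda=\operatorname{diag}(e_k^TL_ke_k)$ and $\Gamma=\operatorname{diag}(d_k/(n_k-1))$. The next lemma shows that the transfers (3) make the strategy follow the flow $\dot y=-\varepsilon K^{-1}\Gamma\mathcal P(y)$ started at $c$.

**Lemma 3.** Let $K$ be free, with $\Lambda K$ positive stable. Let $V_0$ be a positive definite quadratic form in $y-x^*$, and suppose that for some $c_0>0$ and $r_0>V_0(c)$,

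$$\nabla V_0(y)^TK^{-1}\Gamma\mathcal P(y)\ge c_0\|y-x^*\|^2\quad\text{whenever }V_0(y)\le r_0.\tag{5}$$

Then $(K,c)$ is *semi-globally stabilizing* in the following sense. For each $\Delta>0$ and all sufficiently small $\varepsilon$, the resplit (3) makes the rest point exponentially stable, and every solution of (1) with $\|x(0)-x^*\|\le\Delta$ converges to it exponentially.

*Proof:* Given in Section VI-E.

**Theorem 2.** Let $x^*$ be a regular Nash equilibrium, and fix any positive gains.

1. If $\det J<0$, the rest point is unstable for every split.
2. If $\det J>0$, there is a free $K$ such that $(K,c)$ is semi-globally stabilizing for every $c$ near $x^*$.

*Proof:* Given in Section VI-F.

**Remark 2.** Part 1 is an instance of the familiar odd-number obstruction [15]. Part 2 shows that there is no other obstruction. Its proof uses the Nash property only when $J$ is block diagonal. Hence any zero of $\mathcal P$ with $\det J>0$ and a nonzero cross-coalition entry in $J$ can be made attracting, even one at which every coalition maximizes its own cost.

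*Case III (monotone games).* Here the transfers are explicit, and $c$ need not be close to $x^*$.

**Corollary 2.** Let $\mathcal P$ be monotone, let $x^*$ be regular, and put $A=(J-J^T)/2$. For every $c\in\mathbb R^n$ and all sufficiently large $\kappa$, the pair $(\Gamma(\kappa I+A),c)$ is semi-globally stabilizing.

*Proof:* Given in Section VI-G.

**Remark 3.** If the coalitions are coupled bilinearly, $A$ can be read from the costs without locating $x^*$. The skew part of the Jacobian was used in [16] to modify gradient play. Here it enters only through the split.

## IV. EXAMPLES

Both examples have coalitions $\{1,2\}$ and $\{3,4\}$, unit weights and $d_k=\delta$.

**Example 1 (an exceptional game).** By (7) below, every split has $\chi=\det(s^2I+sC+\delta J)$ for some constant matrix $C$. If $J=I$, the coefficients of $s^7$ and $s$ are $\operatorname{tr}C$ and $\delta^3\operatorname{tr}C$. They cannot be assigned independently.

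**Example 2 (a residual error at every gain).** Put $\zeta_1=x_1+\mathrm ix_3$ and $\zeta_2=x_2+\mathrm ix_4$, and let

$$\varphi_1=\tfrac14|\zeta_2|^4+x_2x_4,\qquad \varphi_2=\tfrac14|\zeta_1|^4+x_1x_3,$$
$$\varphi_3=\tfrac14|\zeta_2|^4-x_2x_4,\qquad \varphi_4=\tfrac14|\zeta_1|^4-x_1x_3.$$

The pseudo-gradient is the gradient of a strictly convex function plus a skew linear map. All hypotheses of [1] therefore hold, and $x^*=0$ is regular. Nevertheless, Section VI-H proves that

$$\limsup_{t\to\infty}\|x(t)\|\ge\sqrt\delta/2\qquad\text{for every }\delta>0\text{ and every }x(0)\ne0.$$

So the neighborhood in [1, Theorem 1] cannot be removed by reducing the gain. By Corollary 2, a resplit removes it at any gain.

## V. CONCLUSION

For a generic graphical coalition game, cost sharing controls the whole spectrum of the seeking strategy except its invisible modes and its determinant. The sign of that determinant decides which regular equilibria can be stabilized. The constructions use second-order information about the game and may require large transfers. Games containing single-agent coalitions, and an explicit description of the exceptional Jacobians, are not treated here.

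## VI. APPENDIX

### A. Preliminaries

By the matrix-tree theorem, the product of the nonzero eigenvalues of $L_k$ is $n_k\tau_k$.

The map $z_k\mapsto(x_k,W_k)=(e_k^Tz_k,L_kz_k/d_k)$ is an isomorphism from $\mathbb R^{S_k}$ onto $\mathbb R\times\mathbf 1^\perp$. It turns (1) into

$$\dot z_k=-L_kz_k-d_kF_k(x),\qquad x_k=e_k^Tz_k,\qquad z_k(0)=x_k(0)\mathbf 1.\tag{6}$$

We also need a *high-gain fact*. Partition a matrix $X$ and a vector $r$ after their first index, and suppose $r_1>0$. If $Y=X_{22}-X_{21}r_2^T/r_1$ is positive stable, then so is $X+Re_1r^T$ for large $R$. Indeed,
$$R^{-1}\det(sI-X-Re_1r^T)\to-r_1\det(sI-Y).$$
Thus all but one eigenvalue approach those of $Y$, and the trace shows that the last tends to $+\infty$.

### B. Proof of Lemma 1

Put $H_{kj}=\partial F_k/\partial x_j$ at $x^*$, so that $\mathbf 1^TH_{kj}=J_{kj}$. Linearizing (6) and using $\det(I+XY)=\det(I+YX)$ gives $\chi=h\det M$, where

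$$M_{kj}(s)=\mu_k(s)\big[I_{kj}+d_ke_k^T(sI+L_k)^{-1}H_{kj}\big].\tag{7}$$

The residues of $e_k^T(sI+L_k)^{-1}b$ are the inner products of $b$ with the $\nu_k$ nonzero eigenspace projections of $e_k$. These projections are linearly independent. Hence

$$b\mapsto\mu_k(s)\,e_k^T(sI+L_k)^{-1}b\tag{8}$$

maps onto the polynomials of degree less than $\nu_k$. The value of (8) at $s=0$ is $\mu_k'(0)\mathbf 1^Tb/n_k$.

Consequently $\det M$ is monic of degree $\nu$, and $M(0)=\operatorname{diag}(d_k\mu_k'(0)/n_k)J$. The matrix-tree theorem gives $h(0)\prod_k\mu_k'(0)=\prod_kn_k\tau_k$, and (4) follows. ∎

### C. Proof of Theorem 1

We use three real vector spaces:

- $\mathcal R$ consists of the polynomial vectors $\eta$ with $\deg\eta_k<\nu_k$.
- $\mathcal X$ consists of the free polynomial matrices $X$ with columns in $\mathcal R$ and $X(0)=0$.
- $\mathcal Q$ consists of the polynomials of degree less than $\nu$ that vanish at $0$.

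Call $M$ *monic* if $M-\operatorname{diag}(s^{\nu_k})$ has columns in $\mathcal R$. Label the agents so that $\mathcal V_1=\{1,\dots,m\}$, where $2\le m\le n-2$.

**Step 1: matrices obtainable by resplitting.** For each pair of distinct teammates with $S_k\cap S_j\ne\emptyset$, fix an agent $r\in S_k\cap S_j$. Multiples of $x_kx_j$ may be moved within this intersection, so we can arrange $H_{kj}=J_{kj}e_r$ and $H_{jk}=J_{jk}e_r$.

For a free pair, (2) with $\psi=x_kx_j$ adds an arbitrary vector in $\mathbf 1^\perp$ to $H_{kj}$ and changes no other block. Choosing $H_{kj}=J_{kj}e_k$ for all free pairs defines, through (7), a monic matrix $M^J$ that is affine in $J$. By the surjectivity of (8), every matrix in $M^J+\mathcal X$ comes from a quadratic resplit.

**Step 2: a sufficient condition.** Let $\gamma(M)$ be the vector of cofactors of column $n$, so that $\gamma(M)^T=\det M\,e_n^TM^{-1}$. Fix $M\in M^J+\mathcal X$ and $\beta\in\mathcal Xe_n$. For $X\in\mathcal X$ and $\xi\in\mathcal Xe_n$, put

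$$\Psi(X,\xi)=\gamma(M+X)^T(\beta+\xi).$$

Linearity of the determinant in column $n$ gives

$$\det\big(M+X+t(\beta+\xi)e_n^T\big)=\det(M+X)+t\,\Psi(X,\xi).\tag{9}$$

In particular, $\Psi$ takes values in $\mathcal Q$.

Suppose that $\Psi(0,0)=0$ and that $D\Psi(0,0)$ maps onto $\mathcal Q$. For $p$ as in the theorem,

$$\Psi(X,\xi)+\varepsilon\big(\det(M+X)-p\big)=0$$

is an equation in $\mathcal Q$. The implicit function theorem solves it for small $\varepsilon\ne0$. With $t=1/\varepsilon$, the determinant in (9) then equals $p$. It remains to find such a pair $(M,\beta)$ for generic $J$. We first do so for one $J$.

**Step 3: construction of one pair.** Put $q=(s+1)^3$ and $o=n-1$. Define

$$w_1=s,\qquad w_k=s+1\ \ (2\le k\le m),\qquad w_j=1\ \ (m<j<n),\qquad w_n=0.$$

Then

$$\{Xw:X\in\mathcal X\}=s\mathcal R.\tag{10}$$

To see this, use columns $k$ and $o$ in a row $k\le m$, and columns $1$ and $2$ in any other row. In each case the two entries of $w$ span the polynomials of degree at most one.

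For $k\le m$, choose a monic $\alpha_k$ of degree $\nu_k-2$ with $\alpha_k(0)\ne0$. Put $\alpha_j=0$ for $j>m$. For $3\le k\le m$, put $\phi_k=(s+1)^2\alpha_k+t_k$ with $t_k\in\mathbb R$. For $m<j<n$, let $\phi_j$ be monic of degree $\nu_j$. Make these choices so that $\alpha_1,\alpha_2,\phi_3,\dots,\phi_{n-2}$ are pairwise coprime and have simple nonzero roots. The nonzero constant term of $\phi_o$ is chosen in Step 4.

Define the first $n-1$ columns of $M$ as follows, with unlisted entries zero.

- Row $1$ has $M_{1j}=t_1:=\alpha_1(0)/(n-1-m)$ for $m<j<n$, and $M_{11}=(q\alpha_1-\alpha_1(0))/s$.
- Row $2$ has $M_{22}=(s+1)^2\alpha_2$.
- For $3\le k\le m$, set $M_{kk}=\phi_k$, $M_{ko}=-t_k(s+1)$ and $M_{ok}=1$.
- For $m<j<n$, set $M_{jj}=\phi_j$, and choose $M_{j1},M_{j2}$ of degree less than $\nu_j$ so that $(Mw)_j=0$.
- Row $n$ has $M_{n1}=s+1$ and $M_{n2}=-s$.

Whatever the last column is,

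$$Mw=q\alpha.\tag{11}$$

**Step 4: the cofactors have greatest common divisor $q$.** Since $w_o=1$ and $w_n=0$, replacing column $o$ by $Mw$ preserves the cofactors of column $n$. Thus $\gamma=qy$, where $y$ lists the signed maximal minors of the matrix $\widetilde M$ obtained by deleting column $n$ and replacing column $o$ by $\alpha$. We show that $\widetilde M(s)$ has full column rank for every complex $s$.

A dependence among its columns is a nonzero pair $(u,v)$ with $u\alpha+Mv=0$ and $v_o=v_n=0$. Row $n$ gives $(v_1,v_2)=t(s,s+1)$ with $t=v_2-v_1$. Replace $(u,v)$ by $(u+tq,v-tw)$. By (11) this is again a solution. It is nonzero, since its entry $v_o$ is $-t$. It has $v_1=v_2=v_n=0$ and satisfies

$$\begin{aligned}
\alpha_2u&=0,\\
\phi_jv_j&=0&&(m<j<o),\\
\alpha_1u+t_1\textstyle\sum_{m<j\le o}v_j&=0,\\
\alpha_ku-t_k(s+1)v_o+\phi_kv_k&=0&&(3\le k\le m),\\
\phi_ov_o+\textstyle\sum_{k=3}^mv_k&=0.
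\end{aligned}$$

Suppose $v_o=0$. By coprimeness and the first two lines, at most one of $u$ and the $v_j$ with $m<j<o$ is nonzero. The third line forces it to vanish, because $\alpha_1$ and $\alpha_2$ have no common root. The fourth line leaves at most one nonzero $v_k$, and the fifth removes it. This is a contradiction.

We may therefore take $v_o=1$. The first four lines form a square triangular system with determinant $t_1\alpha_2\phi_3\cdots\phi_{n-2}$, whose roots are simple. They thus admit only finitely many triples $(s,u,v)$ with $v_o=1$, none depending on $\phi_o$. Choose $\phi_o(0)\ne0$ so that all of them violate the fifth line. The entries of $y$ are then coprime.

Moreover, $y_{k_0}(0)\ne0$ for some $k_0\le m$. Suppose otherwise, and recall that $y^T$ annihilates the first $n-1$ columns of $M$. Columns $m+1,\dots,n-1$ give $y_j(0)=0$ for $m<j<n$, and column $1$ then gives $y_n(0)=0$. This contradicts coprimeness.

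Take $s^{\nu_n}e_n+e_{k_0}$ as the last column. Then $M$ is monic and free, and $\det M(0)=\gamma_{k_0}(0)\ne0$. All free constant matrices belong to $\mathcal J$, so $M\in M^{J^0}+\mathcal X$ for an invertible $J^0\in\mathcal J$.

**Step 5: surjectivity.** Put $\beta=s\alpha\in\mathcal Xe_n$. By (11), $M^{-1}\beta=sw/q$, so $\Psi(0,0)=0$. Differentiating $\det(M+X)\,e_n^T(M+X)^{-1}(\beta+\xi)$ gives

$$D\Psi(0,0)(X,\xi)=\gamma^T\xi-s\,y^TXw.$$

Let $\tilde q=\det M/q$. It has degree $\nu-3$, and $y^TM=\tilde qe_n^T$. By coprimeness, any polynomial $g$ of degree less than $\nu-3$ equals $y^T\zeta$ for a polynomial vector $\zeta$. Let $\zeta'$ be the polynomial part of $M^{-1}\zeta$, and put $\eta=\zeta-M\zeta'$. Then $M^{-1}\eta$ is strictly proper, so $\eta\in\mathcal R$ and $\deg(y^T\eta)<\nu-3$. The identity $g=\tilde q\zeta'_n+y^T\eta$ now forces $g=y^T\eta$. By (10), the range of $D\Psi(0,0)$ contains $s^2,\dots,s^{\nu-2}$.

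The choice $\xi=se_{k_0}$ gives $s\gamma_{k_0}$, whose linear coefficient is nonzero. Its degree is at most $\nu-2$, since $\deg\gamma_{k_0}\le\nu-\nu_{k_0}-1$. Finally, $\xi=s^{\nu_n-1}e_n$ gives a polynomial of degree exactly $\nu-1$. The range is therefore $\mathcal Q$.

**Step 6: passage to generic $J$.** For variable $J$, multiply $\alpha_{k_0}$ by the scalar $\theta$ that makes

$$e_n^TM^J(0)^{-1}\alpha(0)=0.$$

At $J^0$ the coefficient of $\theta$ in this equation is nonzero. Hence $\theta$ is rational in $J$ and equals $1$ at $J^0$.

With this new $\alpha$, let $a_k$ be the coefficient of $s^{\nu_k-2}$ in $\alpha_k$, and put $w=sa+M^J(0)^{-1}\alpha(0)$. Then $w_n=0$. Also $q\alpha-M^Jw\in s\mathcal R$, because the terms of degrees $0$ and $\nu_k+1$ cancel in row $k$. By (10), the linear system

$$Xw=q\alpha-M^Jw,\qquad X\in\mathcal X,$$

has full row rank at $J^0$. Cramer's rule gives a solution $X(J)$, rational in $J$, that reproduces the matrix of Steps 3–4 at $J^0$.

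The pair $(M^J+X(J),s\alpha)$ satisfies (11) with $w_n=0$, so it has $\Psi(0,0)=0$ wherever it is defined. By Step 5, some maximal minor of $D\Psi(0,0)$ is a rational function of $J$ that is nonzero at $J^0$. Let $\Theta$ be the product of its numerator and all the denominators used. Step 2 applies whenever $\Theta(J)\ne0$. ∎

### D. Proof of Lemma 2

We use induction on $n$, with $T=\{1,2\}$. Choose $a\in\mathbb R^2$ with nonzero entries that is not an eigenvector of $B_{TT}$. For $\beta>0$, define $b$ by $b^Ta=1$ and $b^TB_{TT}a=\beta$. After excluding at most two values of $\beta$, both entries of $b$ are nonzero.

Put $\hat a=(-b_2,b_1)^T$, $\hat b=(-a_2,a_1)^T$ and $U=[a\ \hat a]\oplus I$. Then $U^{-1}=[b\ \hat b]^T\oplus I$. The matrix $\tilde B=U^{-1}BU$ has first diagonal entry $\beta$. Let $B'$ be the Schur complement of that entry, indexed by $2,\dots,n$. It satisfies

$$\det B'=\det B/\beta>0,\qquad B'_{22}=\det B_{TT}/\beta.$$

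We claim that, for some $\beta$, there is a matrix $C'$ fitting the star centered at $2$ such that $C'$ and $C'B'$ are positive stable. For $n=2$, take $C'=1$. For $n\ge3$, induction applies unless every principal block of $B'$ on a pair $\{2,j\}$ is scalar.

Suppose this happens for two values of $\beta$. For each of them, row and column $2$ of $B'$ vanish off the diagonal, and $B'_{22}=B'_{33}\ne0$. Since $B'^{-1}$ is the lower right block of $U^{-1}B^{-1}U$, we get $(B^{-1})_{jT}\hat a=0$ for all $j\ge3$. The two vectors $\hat a$ are independent. Hence $B^{-1}$, and therefore $B$, is block upper triangular with respect to $T$. It follows that $B'_{33}=B_{33}$. Thus $\det B_{TT}/\beta=B_{33}\ne0$ for two different values of $\beta$, which is impossible. The claim follows.

There is a matrix $C_0$ fitting the original graph such that $U^{-1}C_0U$ has lower right block $C'$. Indeed, the entries $(2,j)$ and $(j,2)$ of that block are $\hat b^T(C_0)_{Tj}$ and $(C_0)_{jT}\hat a$. They can be prescribed because $j$ has a neighbor in $T$ and $\hat a,\hat b$ have no zero entry. The diagonal entries can also be prescribed.

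Let $C=C_0+R(ab^T\oplus0)$, which fits the graph. Then
$$U^{-1}CU=U^{-1}C_0U+Re_1e_1^T,\qquad U^{-1}CBU=U^{-1}C_0U\tilde B+Re_1e_1^T\tilde B.$$
The high-gain fact applies to these matrices with $Y=C'$ and $Y=C'B'$, respectively. Both are positive stable for large $R$. ∎

### E. Proof of Lemma 3

We use a composite Lyapunov function, as in singular perturbation theory [17]. Let $L=\operatorname{diag}(L_k)$ and $E=\operatorname{diag}(e_k)$, so that $x=E^Tz$ and $\Lambda=E^TLE$. The resplit adds $-\varepsilon^{-1}LEK(x-c)$ to the right side of (6).

Put $v=\varepsilon(z-LE\Lambda^{-1}x)$, which lies in $\ker E^T$. The added term cancels in $\dot v$. Write
$$v_k=\sigma_k(\mathbf 1-e_k)+\eta_k,\qquad \mathbf 1^T\eta_k=e_k^T\eta_k=0.$$
With $\hat L=L-LE\Lambda^{-1}E^TL$, substitution gives

$$\begin{aligned}
\dot\sigma&=-\varepsilon\Gamma\mathcal P(x),\\
\dot\eta&=-\hat L\eta+\varepsilon g_1(x),\\
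\varepsilon\dot x&=-\Lambda\big[K(x-c)-\sigma\big]-E^TL\eta+\varepsilon g_2(x),
\end{aligned}$$

where $g_1,g_2$ are $\mathcal C^1$ and independent of $\varepsilon$. We have $\eta^T\hat L\eta=\min_u(\eta+Eu)^TL(\eta+Eu)$. Since every $\mathcal G_k$ is connected, $\hat L$ is positive definite on the space of the vectors $\eta$.

The rest point thus has $\eta^*=O(\varepsilon)$ and $\sigma^*=K(x^*-c)+O(\varepsilon)$. Put $y=x^*+K^{-1}(\sigma-\sigma^*)$, $\tilde\eta=\eta-\eta^*$ and $\xi=x-y$. Uniformly on bounded sets,

$$\begin{aligned}
\dot y&=-\varepsilon K^{-1}\Gamma\mathcal P(y+\xi),\\
\dot{\tilde\eta}&=-\hat L\tilde\eta+O(\varepsilon\|x-x^*\|),\\
\varepsilon\dot\xi&=-\Lambda K\xi-E^TL\tilde\eta+O(\varepsilon\|x-x^*\|).
\end{aligned}$$

The allowed initial states have $v(0)=O(\varepsilon)$. Hence $y(0)=c+O(\varepsilon)$, $\tilde\eta(0)=O(\varepsilon)$, and $\xi(0)$ is bounded.

Let $Q\succ0$ solve $Q\Lambda K+(\Lambda K)^TQ=I$, and define

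$$\Omega=\{V_0(y)\le r_0,\ \|\tilde\eta\|\le1,\ \xi^TQ\xi\le r_1\}.$$

Choose $r_1$, independently of small $\varepsilon$, so large that the initial states are interior to $\Omega$ and that $\|\xi\|>4\|QE^TL\|$ whenever $\xi^TQ\xi=r_1$. For small $\varepsilon$, the quantities $\|\tilde\eta\|^2$ and $\xi^TQ\xi$ then decrease strictly on their respective faces of $\Omega$.

Put $\tilde y=y-x^*$ and $V=V_0+\varepsilon\theta_1\|\tilde\eta\|^2+\varepsilon^2\theta_2\,\xi^TQ\xi$. By (5), on $\Omega$,

$$\begin{aligned}
\dot V/\varepsilon\le{}&-c_0\|\tilde y\|^2+c_1\|\tilde y\|\|\xi\|-\theta_2\|\xi\|^2+c_2\theta_2\|\xi\|\|\tilde\eta\|\\
&-c_3\theta_1\|\tilde\eta\|^2+O(\varepsilon)\|(\tilde y,\tilde\eta,\xi)\|^2,
\end{aligned}$$

where $c_1,c_2,c_3>0$ do not depend on $\theta_1,\theta_2,\varepsilon$. Choose $\theta_2$ large, then $\theta_1$ large, and then $\varepsilon$ small. The right side becomes negative definite, and initially $V<r_0$. Therefore $V_0\le V<r_0$ for as long as the solution is in $\Omega$, so the solution never leaves $\Omega$. As $V$ is a positive definite quadratic form, exponential stability and convergence follow. ∎

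### F. Proof of Theorem 2

If $\det J<0$, Lemma 1 gives $\chi(0)<0$. Hence $\chi$ has a positive root and the rest point is unstable.

Let $\det J>0$. It suffices to find a free $K$ such that $\Lambda K$ and $K^{-1}\Gamma J$ are positive stable. The Lyapunov equation for the second matrix then gives (5) for small $r_0$, and Lemma 3 applies.

If $J$ is block diagonal, the second-order conditions at a Nash equilibrium and regularity make it symmetric positive definite. Then $K=I$ works.

Otherwise $B=(\Lambda\Gamma J)^{-1}$ has a nonzero entry joining agents of two different coalitions. These agents form an edge $T$ as in Lemma 2 for the complete multipartite graph whose parts are the coalitions. Take the resulting $C$ and put $K=\Lambda^{-1}C$. Then $\Lambda K=C$, and $K^{-1}\Gamma J=(BC)^{-1}$ is similar to $(CB)^{-1}$. Both are positive stable. ∎

### G. Proof of Corollary 2

The diagonal blocks of $J$ are symmetric, so $K_0=\kappa I+A$ is free. Since $K_0+K_0^T\succ0$, the matrix $\Lambda\Gamma K_0$ is positive stable.

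Take $V_0(y)=\|K_0(y-x^*)\|^2$ and $r_0=(\|K_0(c-x^*)\|+1)^2$. For $\kappa\ge\max\{1,\|A\|\}$, the set $V_0\le r_0$ lies within distance $R=2\|c-x^*\|+1$ of $x^*$.

For $0<t\le R$ and $\|\omega\|=1$, put $\pi=\mathcal P(x^*+t\omega)/t$, and extend it continuously by $\pi=J\omega$ at $t=0$. At $y=x^*+t\omega$, the left side of (5) equals

$$2t^2\big[\kappa\,\omega^T\pi+(A\omega)^T\pi\big].$$

Monotonicity gives $\omega^T\pi\ge0$. By compactness, the bracket has a positive lower bound for large $\kappa$, provided that $(A\omega)^T\pi>0$ wherever $\omega^T\pi=0$.

Suppose $\omega^T\pi=0$. If $t>0$, the nonnegative function
$$u\mapsto\big(\mathcal P(x^*+t\omega)-\mathcal P(x^*+u)\big)^T(t\omega-u)$$
vanishes at $u=0$. Its gradient vanishes there too, which gives $\pi=-J^T\omega$. If $t=0$, then $\pi=J\omega$. In either case $\omega^TJ\omega=0$. Since $J+J^T\succeq0$, it follows that $(J+J^T)\omega=0$. Thus $\pi=A\omega=J\omega\ne0$, as required. ∎

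### H. Proof of the claim in Example 2

Eliminating $W$ from (1), each $\zeta\in\{\zeta_1,\zeta_2\}$ satisfies

$$\ddot\zeta+2\dot\zeta+\delta(|\zeta|^2-\mathrm i)\zeta=0,\qquad\dot\zeta(0)=0.$$

Solutions exist for all $t\ge0$, because $|\dot\zeta|^2/2+\delta|\zeta|^4/4$ grows at most exponentially. Choose $\zeta$ with $\zeta(0)\neq0$, and put
$$\ell=\operatorname{Im}(\bar\zeta\dot\zeta),\qquad U=|\zeta|^2+\operatorname{Re}(\bar\zeta\dot\zeta)+\delta\ell/2.$$
Then

$$\dot\ell=-2\ell+\delta|\zeta|^2,\qquad \dot U=|\dot\zeta-\mathrm i\delta\zeta/2|^2+\delta|\zeta|^2\big(\delta/4-|\zeta|^2\big).$$

In particular, $e^{2t}\ell$ is positive and nondecreasing for $t>0$.

Suppose $\limsup|\zeta|^2<\delta/4$. Then $\zeta$, $\dot\zeta$ and $U$ are bounded, and the formula for $\dot U$ gives $\zeta\in L^2$. Hence $\zeta$ and $\dot\zeta$ tend to zero, and $U$ eventually increases to $0$. Since $\ell>0$, eventually $|\zeta|^2+\operatorname{Re}(\bar\zeta\dot\zeta)<0$. This means that $\omega=e^t\zeta$ has decreasing modulus.

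However, $\ddot\omega=(1+\mathrm i\delta-\delta|\zeta|^2)\omega$. For large $t$,

$$\tfrac12\big(|\omega|^2\big)''\ge|\dot\omega|^2+\tfrac14|\omega|^2\ge|\omega||\dot\omega|\ge e^{2t}\ell,$$

which is bounded below by a positive constant. Thus $|\omega|\to\infty$, a contradiction. ∎
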